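# Why a Coin? The Communication Schedules That Accelerate Scaffnew

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaffnew, the federated form of ProxSkip, tosses a coin to decide when to communicate, so the number of local steps per round is geometric. We determine what happens under other laws. Our setting is the class of quasi-strongly monotone, star-cocoercive operators, on which the method is known to need $\mathcal O(\sqrt\kappa\log 1/\varepsilon)$ rounds, where $\kappa=L/\mu$. To each law with mean $K$ and finite third moment we attach a number $m\ge1$, its *memory*. The critical local stepsize is exactly $2/(Lm)$, and the best round complexity among tunings that converge for every $\mu>0$ is of order $(\sqrt\kappa+\kappa m/K)\log 1/\varepsilon$. The coin has $m=1$, while a fixed number of local steps has $m\sim K/\sqrt{12}$. We also prove a rigidity theorem that covers all tunings. Already for quadratic games in the plane with three clients, $o(\kappa)$ rounds are possible only if the rescaled law is asymptotically exponential, up to an atom at zero. In particular, SCAFFOLD (Option II) cannot be tuned to accelerate on these games, although Scaffnew does.

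## 1 Introduction

Suppose that $n$ clients hold operators $F_1,\dots,F_n\colon\mathbb R^d\to\mathbb R^d$ and want to find a point $x_\star$ with

$$\frac1n\sum_{j=1}^nF_j(x_\star)=0.\tag{1}$$

Taking $F_j=\nabla f_j$ gives federated minimization. Non-gradient operators give federated min-max problems and games.

### 1.1 Acceleration by local steps

Mishchenko et al. (2022) showed that local gradient steps, corrected by control variates and interrupted by averaging with probability $p$, solve smooth strongly convex problems in $\mathcal O(\sqrt\kappa\log1/\varepsilon)$ rounds. Zhang et al. (2024) showed that two inequalities suffice for this guarantee:

$$\langle F_j(x)-F_j(x_\star),x-x_\star\rangle\ \ge\ \max\Big\{\mu\|x-x_\star\|^2,\ \tfrac1L\|F_j(x)-F_j(x_\star)\|^2\Big\}.\tag{2}$$

Momentum cannot achieve the same on this class. The lower bound of Guille-Escuret et al. (2022, Theorem 2), applied with constants $\mu$ and $\sqrt{\mu L}$, limits every first-order method to the rate $1-1/\kappa$ per gradient in high dimension.

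### 1.2 From coins to clocks

A coin makes the length of a local phase geometric. A real system may instead use a fixed length, impose a timeout, pause after each transmission, or have links that work in bursts. We therefore draw the length from an arbitrary law on $\{1,2,\dots\}$. We call such a random variable $\tau$ a *clock*, and write $K=\mathbb E\tau$.

> **Algorithm 1: Scaffnew with clock $\tau$**
>
> **Input:** stepsizes $\gamma,\eta,\alpha$; a point $x^0$; control variates with $\sum_jh_j^0=0$.
>
> For $r=0,1,\dots$:
>
> 1. Draw an independent copy of $\tau$ and set $x_{j,0}=x^r$.
> 2. For $0\le k<\tau$, each client sets $x_{j,k+1}=x_{j,k}-\gamma(F_j(x_{j,k})-h_j^r)$.
> 3. Communicate to form $\bar x=\frac1n\sum_jx_{j,\tau}$.
> 4. Set $x^{r+1}=x^r+\alpha(\bar x-x^r)$ and $h_j^{r+1}=h_j^r+\eta(\bar x-x_{j,\tau})$.

Scaffnew is the case of a geometric clock with $\eta=p/\gamma$ and $\alpha=1$. A constant clock with $\eta=1/(\gamma K)$ gives SCAFFOLD with Option II and full participation (Karimireddy et al., 2020).

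### 1.3 What is known about other clocks

Extensions of ProxSkip such as RandProx (Condat and Richtárik, 2023) and GradSkip (Maranjyan et al., 2022) keep an independent random decision in every iteration. Fixed-length phases with control variates have been analyzed for saddle points (Hou et al., 2021) and linear stochastic approximation (Mangold et al., 2024), without a square-root gain. Tovmasyan et al. (2026) give sharp bounds for the other variant of SCAFFOLD, Option I, under Hessian similarity.

Acceleration without a coin is available when the local steps solve a proximal subproblem (Sadiev et al., 2022; Grudzień et al., 2023), but this changes the local iteration. We know of no work that keeps the iteration and varies the law of $\tau$. Which property of the coin produces the acceleration, and what does it cost to use another clock?

## 2 Contributions

### 2.1 One number governs every clock

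During a local phase, the error in the control variates acts on the *whole trajectory* $y_1,\dots,y_\tau$ of the disagreement between clients. The update that corrects this error sees only the endpoint $y_\tau$. For a geometric clock the endpoint is an unbiased report, because

$$\mathbb E\sum_{k=1}^\tau y_k=K\,\mathbb E y_\tau .$$

This is a discrete form of the principle that Poisson arrivals see time averages (Wolff, 1982). Under another clock, clients can drift apart and return unobserved. The memory $m$ (Definition 3.3) measures how much such an excursion can feed the error.

> *The critical local stepsize is $2/(Lm)$. Below it, suitable $\eta,\alpha$ give linear convergence for every $\mu>0$. Above it, no choice of $\eta,\alpha$ does.*

This yields the round complexity $\Theta(\sqrt\kappa+\kappa m/K)$, which Table 1 evaluates for six clocks.

**Table 1.** Memory and best round complexity among safe tunings (Section 3.1). Here $G$ is geometric, and the factor $\log1/\varepsilon$ is omitted. Proposition 4.1 gives the precise conditions.

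| clock | memory $m$ | rounds when $K\asymp\sqrt\kappa$ |
|---|---|---|
| coin, $G$ | $1$ | $\sqrt\kappa$ |
| constant, $K$ | $\frac12\big(1+\sqrt{(K^2+2)/3}\big)$ | $\kappa$ |
| one toss per $b$ steps, $bG$ | $\frac12\big(1+\sqrt{(b^2+2)/3}\big)$ | $b\sqrt\kappa$ |
| pause, $s+G$ | $\Theta(1+\sqrt{s^3/K})$ | $\sqrt\kappa+\kappa^{1/4}s^{3/2}$ |
| timeout triggered with probability $\delta$ | $\Theta(1+\delta K)$ | $\sqrt\kappa+\delta\kappa$ |
| bursty (Markov) coin | $\Theta(\sqrt K)$ | $\kappa^{3/4}$ |

### 2.2 Rigidity on quadratic games

The examples that show the threshold is sharp are nonlinear. Section 5 shows that the special role of the coin persists for linear operators in the plane and for arbitrary tunings. It identifies all limiting laws of $\tau/K$ that permit any asymptotic improvement over $\kappa$ rounds.

In spirit, this result resembles Ryu's (2020) uniqueness theorem for Douglas–Rachford splitting. That theorem concerns methods built from resolvents, and its proof is different.

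## 3 Theory

### 3.1 Assumptions

**Assumption 3.1.** Problem (1) has a solution $x_\star$, and (2) holds for all $j$ and $x$.

**Assumption 3.2.** The clock satisfies $\mathbb E\tau^3\le\beta^2K^3$.

Necessarily $\beta\ge1$. Constant clocks allow $\beta^2=1$ and geometric clocks allow $\beta^2=6$.

A *tuning* is a triple with $0<\gamma<2/L$ and $\eta,\alpha>0$. The range of $\gamma$ is the one in which a local step is guaranteed to contract. We write

$$T=\gamma K,\qquad H=\frac1{\mu T}+LT\ \ge\ 2\sqrt\kappa .$$

For a given clock and tuning, define

$$e_r=\sup\frac{\mathbb E\|x^r-x_\star\|^2}{\|x^0-x_\star\|^2+\frac1n\sum_j\|h_j^0-F_j(x_\star)\|^2},\qquad \rho=\limsup_{r\to\infty}e_r^{1/r}.$$

The supremum is over all problems satisfying Assumption 3.1 and all initializations. The *round complexity* is $R=1/(1-\rho)$, with $R=\infty$ if $\rho\ge1$.

A tuning is *safe* if $R<\infty$ for every $\mu\in(0,L]$. It may be chosen for a particular $\mu$, but it must still converge if that value was an overestimate. All tunings allowed by the convergence theorem of Mishchenko et al. (2022) are safe.

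### 3.2 The memory of a clock

A *test sequence* is a real sequence $(y_k)_{k\ge0}$ with $y_0=0$ and bounded increments $\Delta y_k=y_k-y_{k-1}$. Put

$$\bar y=\mathbb Ey_\tau,\qquad S(y)=\mathbb E\sum_{k=1}^\tau y_k,\qquad N(y)=\mathbb Ey_\tau^2,\qquad W(y)=\mathbb E\sum_{k=1}^\tau(\Delta y_k)^2 .$$

For vector sequences, $N$ and $W$ use squared norms.

**Definition 3.3.** The *memory* of $\tau$ is the smallest $m\ge1$ such that

$$S(y)^2\le mK\big(N(y)+(m-1)W(y)\big)\quad\text{for all test sequences with }\bar y=0.\tag{3}$$

The minimum exists and satisfies $m\le2\beta K$ (Appendix A).

### 3.3 Two technical lemmas

Stack the clients' vectors in $\mathbb R^{nd}$, with inner product $\frac1n\sum_j\langle\cdot_j,\cdot_j\rangle$. Let $P$ be the averaging projection and $Q=I-P$. Fix a round, continue its local steps indefinitely, and set

$$z_k=(x_{j,k}-x_\star)_j,\qquad g_k=(F_j(x_{j,k})-F_j(x_\star))_j,\qquad v=\gamma(h^r_j-F_j(x_\star))_j .$$

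Write $x=z_0$ and $y_k=Qz_k$. Then $Px=x$ and $Pv=0$. For $\alpha=1$ the round reads

$$z_{k+1}=z_k-\gamma g_k+v,\qquad x^+=Pz_\tau,\qquad v^+=v-\eta\gamma y_\tau .$$

Let $N=N(y)$ and $D=\gamma\,\mathbb E\sum_{k<\tau}\langle g_k,z_k\rangle$. The first lemma shows that, below the critical stepsize, the effect of $v$ is controlled by the endpoint alone.

**Lemma 3.4.** Let $0<\nu\le\frac12$, $\gamma\le2(1-\nu)^2/(Lm)$ and $\alpha=1$. There is $c\in[\nu K/2,\,9\beta K]$, depending only on the clock and $\nu$, such that

$$\mathbb E\|x^+\|^2\le\|x\|^2-2\nu D-\nu N+2c\langle v,\bar y\rangle .$$

The second lemma bounds the state by the two dissipated quantities.

**Lemma 3.5.** We have $\|x\|^2\le16\beta HD$ and $K^2\|v\|^2\le2N+2HD$.

### 3.4 Main theorem

**Theorem 3.6.** Let the clock satisfy Assumption 3.2.

**(a)** Under Assumption 3.1, let $0<\nu\le\frac12$, $\gamma\le2(1-\nu)^2/(Lm)$, $\eta=\nu/(18\beta T)$ and $\alpha=1$. Then $\Psi=\|x\|^2+\frac c{\eta\gamma}\|v\|^2$ satisfies

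$$\mathbb E\Psi_r\le\Big(1-\frac{\nu^2}{680\beta^2H}\Big)^r\Psi_0 .$$

In particular, every $\gamma<2/(Lm)$ belongs to a safe tuning.

**(b)** No tuning with $\gamma>2/(Lm)$ is safe. More precisely, there are $\mu>0$, $\lambda>1$ and an initialization with the following property. For every $r$, some $f_1,f_2\in C^\infty(\mathbb R^2)$ have gradients satisfying Assumption 3.1, with $x_\star=0$ and $\nabla f_j(0)=0$, and give $\mathbb E\|x^r\|^2\ge\lambda^{2r}/2$.

*Proof.* Part (b) is proved in Appendix C. For (a), expand

$$\frac c{\eta\gamma}\mathbb E\|v^+\|^2=\frac c{\eta\gamma}\|v\|^2-2c\langle v,\bar y\rangle+c\eta\gamma N .$$

Since $c\eta\gamma\le\nu/2$, adding Lemma 3.4 gives $\mathbb E\Psi^+\le\Psi-\frac\nu2(D+N)$. Since $c/(\eta\gamma)\le162\beta^2K^2/\nu$, Lemma 3.5 gives

$$\Psi\le16\beta HD+\frac{324\beta^2}\nu(N+HD)\le\frac{340\beta^2H}\nu(D+N).$$

Combine the two inequalities and iterate. The conditions on the tuning do not involve $\mu$, so the tuning is safe. ∎

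### 3.5 How many rounds does a clock need?

The dependence on $H$ in part (a) is forced, even on very simple problems. Identify $\mathbb R^2$ with $\mathbb C$. A *planar game* has $F_j(z)=a_jz$, where

$$a_j\in\mathcal A=\{a\in\mathbb C:\ \operatorname{Re}a\ge\mu,\ |a|^2\le L\operatorname{Re}a\}.$$

The map $z\mapsto az$ is the descent-ascent field of $\frac12(\operatorname{Re}a)(s^2-t^2)-(\operatorname{Im}a)st$ at $z=s+\mathrm it$, and it satisfies (2). Let $R_{\rm game}\le R$ be the round complexity over planar games with at most three clients.

**Lemma 3.7.** Every tuning has $R_{\rm game}\ge\min\{\kappa,H\}/(192\beta)$.

**Corollary 3.8.** With constants depending only on $\beta$,

$$\inf_{\text{safe tunings}}R=\Theta\Big(\sqrt\kappa+\frac{\kappa m}K\Big).$$

*Proof.* Apply Theorem 3.6(a) with $\nu=1/4$ and $\gamma=\min\{1/(Lm),\,1/(K\sqrt{\mu L})\}$. Then $H\le2\sqrt\kappa+\kappa m/K$.

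Conversely, a safe tuning has $\gamma\le2/(Lm)$, so $H\ge\max\{2\sqrt\kappa,\ \kappa m/(2K)\}$. Now use Lemma 3.7 and $m/K\le2\beta$. ∎

## 4 Application to Communication Schedules

Let $G$ be geometric on $\{1,2,\dots\}$ with success probability $p$.

**Proposition 4.1.**

1. *Blocks.* If $\tau=bG$, then $m(m-1)=(b^2-1)/12$. This includes the coin ($b=1$) and the constant clock ($p=1$).
2. *Pause.* If $\tau=s+G$, then $m=\Theta(1+\sqrt{s^3/K})$.
3. *Timeout.* Let $\tau=\min\{G,s\}$ and $p\le\frac12$. If $\delta=(1-p)^s$ is below a small absolute constant, then $m=\Theta(1+\delta K)$.
4. *Bursts.* Fix $q\in(0,1)$. If $\tau=1$ with probability $1-q$ and $\tau=1+G$ otherwise, then $m=\Theta_q(\sqrt K)$.

In the first three cases $\beta$ can be taken to be an absolute constant. In the last it depends only on $q$.

**Consequences.** With exactly $K$ local steps, the critical stepsize is

$$\frac{4}{L\big(1+\sqrt{(K^2+2)/3}\big)}\sim\frac{4\sqrt3}{LK}.$$

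So under (2), the familiar $\mathcal O(1/(LK))$ stepsize restriction cannot be removed by a better analysis.

Small changes to the coin also matter. When $K\asymp\sqrt\kappa$, a pause preserves acceleration only if it lasts $\mathcal O(\kappa^{1/6})$ steps. A timeout preserves it only if it allows about $\frac12\log\kappa$ times the mean phase length.

## 5 Extension: Quadratic Games and Arbitrary Tunings

We now drop the safety requirement and restrict the problems to planar games.

**Theorem 5.1.** Take any sequence of parameters $(\mu,L)$ with $\kappa\to\infty$, clocks satisfying Assumption 3.2 with a common $\beta$, and tunings. If $R_{\rm game}=o(\kappa)$, then $K\to\infty$, and every weak limit point $\xi$ of $\tau/K$ satisfies

$$\mathbb P(\xi>t)=qe^{-qt}\quad(t\ge0)\qquad\text{for some }q\in(0,1].\tag{4}$$

Conversely, each law (4) is the limit of a sequence of rescaled clocks with $R=\mathcal O(\sqrt\kappa)$.

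In the proof (Appendix F), stability for three clients forces a function built from the Laplace transform of $\xi$ to satisfy Cauchy's functional equation. Analytic continuation then identifies the transform.

**Corollary 5.2.** There is an absolute constant $c_0>0$ such that $R_{\rm game}\ge c_0\kappa$ for every $\kappa$ and every tuning, whenever $\tau$ is constant, uniform on $\{1,\dots,s\}$, or one plus a Poisson variable.

*Proof.* Otherwise some sequence has $R_{\rm game}/\kappa\to0$, and $\kappa\to\infty$ because $R_{\rm game}\ge1$. These clocks have bounded $\beta$. As $K\to\infty$, their rescaled laws tend to the point mass at $1$ or the uniform law on $[0,2]$. Neither has the form (4). ∎

With a constant clock, the best round complexity on planar games is therefore $\Theta(\kappa)$. With the coin it is $\Theta(\sqrt\kappa)$.

**Limitations.** Our upper bounds apply to smooth strongly convex minimization, but the lower bounds that separate clocks do not. The functions in Theorem 3.6(b) depend on the horizon and need not be convex or $L$-smooth, and the instances in Theorem 5.1 are games. Corollary 3.8 is sharp among safe tunings only. All results concern Algorithm 1 with exact operators and independent phase lengths. We do not decide the endpoint $\gamma=2/(Lm)$.

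# Appendix

## A Basic Facts

**Moments.** Cauchy–Schwarz gives $\mathbb E\tau^2\le(K\,\mathbb E\tau^3)^{1/2}\le\beta K^2$. The Paley–Zygmund inequality then gives

$$\mathbb P(\tau>K/2)\ge\frac1{4\beta}.\tag{5}$$

**Finiteness of the memory.** We have $S(y)=\mathbb E\sum_{k\le\tau}(\tau-k+1)\Delta y_k$, so $S(y)^2\le\mathbb E\tau^3\,W(y)$. Hence (3) holds at $1+\beta K\le2\beta K$. The set of $m\ge1$ satisfying (3) is closed, so it has a minimum.

**Bounded local trajectories.** By (2),

$$\|z_k-\gamma g_k\|^2\le\big(1-\gamma\mu(2-\gamma L)\big)\|z_k\|^2 .$$

Thus $(z_k)$ is bounded, $D$ is finite, and the coordinates of $(y_k)$ are test sequences.

**Interpolation.** The next lemma adapts the construction of Guille-Escuret et al. (2022, Theorem 1).

**Lemma A.1.** Let $\mu<L$ and

$$U=\{(z,g):\ \langle g,z\rangle>\max\{\mu\|z\|^2,\|g\|^2/L\}\}.$$

Given finitely many $(z_l,g_l)\in U$ with distinct $z_l$, there is $f\in C^\infty$ with $\nabla f(0)=0$, $\nabla f(z_l)=g_l$, and $(z,\nabla f(z))\in U$ for all $z\ne0$.

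*Proof.* Let $a=(\mu+L)/2$. Take a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\epsilon,\infty)$, and satisfies $|t\chi'(t)|\le\epsilon$. A slowly varying function of $\log t$ will do. Set

$$f(z)=\frac a2\|z\|^2+\sum_l\chi(\|z-z_l\|)\,\langle g_l-az_l,\,z-z_l\rangle .$$

For small $\epsilon$, the balls of radius $\epsilon$ around the $z_l$ are disjoint and avoid $0$. Outside them, $\nabla f(z)=az$. In the $l$-th ball, $(z,\nabla f(z))$ is within $\mathcal O(\epsilon)$ of the segment $\{z_l\}\times[az_l,g_l]$. This compact segment lies in the open set $U$, because the sections of $U$ at fixed $z$ are convex. ∎

## B Convergence Analysis

### B.1 Proof of Lemma 3.4

Put $M=m/(1-\nu)$.

**Step 1 (A multiplier).** By (3), the seminorm $\sqrt{mK(N+(m-1)W)}$ dominates $S$ on the hyperplane $\bar y=0$. By Hahn–Banach, this restriction of $S$ has a dominated extension to all test sequences. The extension differs from $S$ by a multiple of $\bar y$, so we can write it as $S(y)+(M-1-c)\bar y$.

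Apply Young's inequality, use $m/M=1-\nu$, and sum over coordinates. For all vectors $v$ and vector test sequences $y$, we obtain

$$2\langle v,\,S(y)+(M-1-c)\bar y\rangle\le MK\|v\|^2+(1-\nu)N(y)+(M-1)W(y).\tag{6}$$

For $y_k=k$ we have $S=(\mathbb E\tau^2+K)/2$, $\bar y=W=K$ and $N=\mathbb E\tau^2$. Taking $v=1$ in (6) gives $2cK\ge\nu\,\mathbb E\tau^2$, so $c\ge\nu K/2$. Taking $v=-1$ gives

$$c\le\mathbb E\tau^2/K+2M\le\beta K+4m\le9\beta K .$$

**Step 2 (One local step).** From $z_{k+1}-v=z_k-\gamma g_k$ and $Pv=0$,

$$\|z_{k+1}\|^2=\|z_k\|^2-2\gamma\langle g_k,z_k\rangle+\gamma^2\|g_k\|^2+2\langle v,y_{k+1}\rangle-\|v\|^2 .$$

The stepsize condition and (2) give $2(1-\nu)\gamma\langle g_k,z_k\rangle\ge M\gamma^2\|g_k\|^2$. Also $\gamma Qg_k=v-\Delta y_{k+1}$. Therefore

$$\|z_{k+1}\|^2\le\|z_k\|^2-2\nu\gamma\langle g_k,z_k\rangle-(M-1)\|v-\Delta y_{k+1}\|^2+2\langle v,y_{k+1}\rangle-\|v\|^2 .$$

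**Step 3 (One round).** Sum over $k<\tau$, take expectations, and use $\|x^+\|^2=\|z_\tau\|^2-\|y_\tau\|^2$:

$$\mathbb E\|x^+\|^2\le\|x\|^2-2\nu D-N-MK\|v\|^2-(M-1)W(y)+2\langle v,\,S(y)+(M-1)\bar y\rangle .$$

Inequality (6) finishes the proof. ∎

### B.2 Proof of Lemma 3.5

Summing $v=\Delta y_{k+1}+\gamma Qg_k$ over $k<\tau$ gives $Kv=\bar y+\gamma\,\mathbb E\sum_{k<\tau}Qg_k$. By Cauchy–Schwarz and (2),

$$K^2\|v\|^2\le2N+2K\gamma^2\,\mathbb E\sum_{k<\tau}\|g_k\|^2\le2N+2LTD .$$

Next let $J=\lfloor K/2\rfloor+1$, so that $K/2\le J\le K$. By (5), $\gamma\sum_{k<J}\langle g_k,z_k\rangle\le4\beta D$. Hence some $k<J$ has $\|z_k\|^2\le8\beta D/(\mu T)$. Moreover,

$$\Big(\gamma\sum_{l<J}\|g_l\|\Big)^2\le4\beta LTD .$$

Since $x=Pz_k+\gamma\sum_{l<k}Pg_l$, we get $\|x\|^2\le16\beta D/(\mu T)+8\beta LTD\le16\beta HD$. ∎

## C Proof of Theorem 3.6(b)

We first build linear operators that depend on the local step counter, and then remove this dependence.

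**Step 1 (An unobserved excursion).** Choose $M$ with $1<2/(\gamma L)<M<m$. Some test sequence $y^0$ with zero mean at $\tau$ violates (3) when $m$ is replaced by $M$. Define

$$\mathcal G(y)=2S(y)+2(M-1)\bar y-N(y)-(M-1)W(y)-MK .$$

After multiplying $y^0$ by $S/(N+(M-1)W)$, we have $\mathcal G(y^0)>0$. Let $y^t_k=y^0_k+tk$, so that $\mathbb Ey^t_\tau=tK$. By continuity, there are $t_0,\theta>0$ with $\mathcal G(y^t)\ge2\theta K$ for $|t|\le t_0$. Below we write $y=y^t$, and all estimates are uniform over these $t$.

**Step 2 (Operators that follow the excursion).** For small $\epsilon>0$, define

$$\omega_k=1-\Delta y_{k+1},\qquad\gamma a_k=\mathrm i\epsilon\omega_k+\frac{\epsilon^2}2(M\omega_k^2+\theta),\qquad\mu=\frac{\epsilon^2\theta}{4\gamma}.$$

The $\omega_k$ are bounded and $\gamma LM>2$. So for small $\epsilon$ and all $k$,

$$\operatorname{Re}a_k>\mu,\qquad|a_k|^2<L\operatorname{Re}a_k .$$

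In particular, $\mu<L$ and $|1-\gamma a_k|\le1$.

At local step $k$, let client 1 use $z\mapsto a_kz$ and client 2 use $z\mapsto\overline{a_k}z$. Start from $x^0=1$ and $\gamma h_1^0=-\gamma h_2^0=\mathrm i\epsilon$. The two trajectories are then conjugate, and that of client 1 obeys

$$z_0=1,\qquad z_{k+1}=(1-\gamma a_k)z_k+\mathrm i\epsilon .$$

Define $w_0=0$ and $w_{k+1}=w_k+\omega_ky_k-\frac12(M\omega_k^2+\theta)$. Then $y_k=\mathcal O(k)$ and $w_k=\mathcal O(k^2)$, and $1+\mathrm i\epsilon y_k+\epsilon^2w_k$ satisfies the recursion up to an error $\mathcal O(\epsilon^3(1+k)^2)$. Since $|1-\gamma a_k|\le1$,

$$z_k=1+\mathrm i\epsilon y_k+\epsilon^2w_k+\mathcal O(\epsilon^3k^3).$$

Using $2y_k\Delta y_{k+1}=y_{k+1}^2-y_k^2-(\Delta y_{k+1})^2$, we compute

$$2\,\mathbb Ew_\tau=2S-2\bar y-N+W-M(K-2\bar y+W)-\theta K=\mathcal G(y)-\theta K\ge\theta K .$$

Let $Z(t)=\mathbb Ez_\tau$. Because $\mathbb E\tau^3<\infty$, for small $\epsilon$ we have

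$$0<\operatorname{Re}Z(t)-1=\mathcal O(\epsilon^2),\qquad\operatorname{Im}Z(t)=\epsilon tK+\mathcal O(\epsilon^3).$$

The function $Z$ is continuous by dominated convergence, as $|z_k|\le1+k\epsilon$.

**Step 3 (An expanding direction).** After one round,

$$\mathbb Ex^1=\lambda:=1+\alpha(\operatorname{Re}Z-1)>1,\qquad\mathbb Eh_j^1=\Big(1-\frac{\eta\gamma}\epsilon\operatorname{Im}Z\Big)h_j^0 .$$

The two factors differ by $\eta\gamma Kt+\mathcal O(\epsilon^2)$. For small $\epsilon$, this difference changes sign on $[-t_0,t_0]$. Fix such an $\epsilon$, and a $t$ at which the difference vanishes.

The initial state is now an eigenvector of the expected one-round map, with eigenvalue $\lambda$. The rounds are linear and independent, so $\mathbb Ex^r=\lambda^r$ and $\mathbb E|x^r|^2\ge\lambda^{2r}$.

**Step 4 (Removing the counter).** Fix $r$. By monotone convergence, there is $s$ such that the realizations with all $r$ phase lengths at most $s$ contribute more than $\lambda^{2r}/2$ to $\mathbb E|x^r|^2$.

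These realizations form a finite tree. A node is a moment at which both clients query their operators. It has at most two children, according to whether communication follows the step.

Visit the nodes, parents first. At a node with counter $k$ and nonzero query points $X_1,X_2$, choose answers $G_1,G_2$ within $\epsilon'$ of $a_kX_1,\overline{a_k}X_2$, with $(X_j,G_j)\in U$. These conditions define a nonempty open set.

Each query point at a child is a nonconstant affine function of $(G_1,G_2)$. So is the difference between one client's query points at the two children, because only the communicating child depends on the other client's answer. By avoiding finitely many proper affine subspaces, we keep each client's query points nonzero and pairwise distinct.

Lemma A.1 now gives $f_1,f_2$ whose gradients produce all the chosen answers. As $\epsilon'\to0$, the iterates on the finite tree converge to those of Step 3. For small $\epsilon'$, these functions therefore give $\mathbb E|x^r|^2\ge\lambda^{2r}/2$. ∎

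## D Planar Games and the Proof of Lemma 3.7

For $a\in\mathcal A$, let

$$\Phi(a)=\gamma\,\mathbb E\sum_{k<\tau}(1-\gamma a)^k=\frac{1-\mathbb E(1-\gamma a)^\tau}a .$$

On a planar game, the expected one-round map is complex-linear on $\{(x,h):\sum_jh_j=0\}$. With $d_j=\Phi(a_j)(h_j-a_jx)$ and $\bar d=\frac1n\sum_jd_j$, it is

$$x^+=x+\alpha\bar d,\qquad h_j^+=h_j+\eta(\bar d-d_j).\tag{7}$$

In this appendix, $\rho$ denotes the rate over planar games with at most three clients.

**Lemma D.1.** Let $\lambda$ be an eigenvalue of (7), with $n\le3$. Then $\rho\ge|\lambda|^2$ if $\lambda$ has an eigenvector with $x\neq0$. The same bound holds for every eigenvalue if $K>1$ and $\kappa>1$.

*Proof.* The first claim follows from $\mathbb Ex^r=\lambda^rx^0$ and Jensen's inequality.

An eigenvector with $x=0$ has $\bar d=0$, so $(1-\eta\Phi(a_j))h_j=\lambda h_j$ for all $j$. If the $\Phi(a_j)$ are distinct, at most one $h_j$ is nonzero, and $\sum_jh_j=0$ forces $h=0$. So for such tuples $(a_j)$, every eigenvector has $x\ne0$.

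When $K,\kappa>1$, the convex set $\mathcal A$ has nonempty interior, on which $\Phi$ is analytic and nonconstant. Such tuples are therefore dense, and continuity of the spectral radius gives the second claim. ∎

For two identical clients, (7) has the eigenvalues

$$1-\alpha a\Phi(a)\quad(\text{with }h=0),\qquad1-\eta\Phi(a)\quad(\text{with }x=0).\tag{8}$$

*Proof of Lemma 3.7.* We may assume $\kappa\ge2$ and $\rho<1$. For real $a\in[\mu,L/2]$, Bernoulli's inequality and (5) give

$$\frac{\min\{1,aT\}}{12\beta}\le\frac{1-e^{-aT/2}}{4\beta}\le a\Phi(a)\le\min\{1,aT\}.$$

If Lemma D.1 applies to an eigenvalue $1-t$ with $t>0$, then $R_{\rm game}\ge1/(2t)$.

The first eigenvalue in (8), at $a=L/2$, forces $\alpha\frac L2\Phi(L/2)<2$. Hence

$$\alpha\mu\Phi(\mu)\le\frac{48\beta}{\min\{\kappa,1/(\mu T)\}},\qquad\text{so}\qquad R_{\rm game}\ge\frac{\min\{\kappa,1/(\mu T)\}}{96\beta}.$$

If $K>1$, the second eigenvalue, at $a=\mu$, forces $\eta\Phi(\mu)<2$. Hence

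$$\eta\Phi(L/2)\le\frac{48\beta}{\min\{\kappa,LT\}},\qquad\text{so}\qquad R_{\rm game}\ge\frac{\min\{\kappa,LT\}}{96\beta}.$$

If $K=1$, this last bound is trivial because $LT<2$. Averaging the two bounds proves the lemma. ∎

## E Proof of Proposition 4.1

If $y_0=y_b=0$, then $\sum_{k=1}^by_k=\sum_{k=1}^b(\frac{b+1}2-k)\Delta y_k$. Therefore

$$\Big(\sum_{k=1}^by_k\Big)^2\le\frac{b^3-b}{12}\sum_{k=1}^b(\Delta y_k)^2,\tag{9}$$

with equality for the parabola $y_k=k(b-k)$. In what follows, $\bar y=0$.

**Blocks.** Write $y=\ell+u$, where $\ell$ interpolates $y$ linearly between multiples of $b$. Then $W(y)=W(\ell)+W(u)$ and

$$S(\ell)=\frac{(b+1)+(1-p)(b-1)}{2p}\,\bar y=0 .$$

Apply (9) to $u$ in each block, and Cauchy–Schwarz across blocks. This gives $S(y)^2\le K\frac{b^2-1}{12}W(y)$. The periodically repeated parabola attains equality and has $N=0$.

**Pause.** For $k>s$ we have $\mathbb P(\tau\ge k)=\mathbb P(\tau=k)/p$. Hence $S(y)=\sum_{k\le s}y_k$ and $S^2\le s^3W$, which gives $m\le1+\sqrt{s^3/K}$. The parabola on $[0,s+1]$, extended by zero, has $N=0$ and gives $Km(m-1)\ge s^3/12$.

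**Timeout.** Here $K=(1-\delta)/p$, $S(y)=-\delta y_s/p$ and $N\ge\delta y_s^2$. For $\delta\le\frac12$, this gives $m\le\max\{1,4\delta K\}$.

For the lower bound, let $J=\lceil1/p\rceil$. Then $(1-p)^J\ge1/8>\delta$, so $s>J$ and $\mathbb P(\tau>s-J)\le8\delta$. Put

$$u_k=\min\{1,(k-s+J)_+/J\},\qquad y_k=u_k-\bar u\,k/K .$$

Then $\bar y=0$, $\bar u\le8\delta$, $N(y)=\mathcal O(\delta)$ and $W(y)=\mathcal O(\delta/K)$. Since $s/K\le2\log(1/\delta)$, we have $y_s\ge\frac12$ for small $\delta$. Now (3) and $m=\mathcal O(K)$ give $\delta^2K^2=\mathcal O(mK\delta)$.

**Bursts.** Here $K=1+q/p$ and $S(y)=(1-\frac{1-q}p)y_1$. Since $y_1^2\le W$, we get $m=\mathcal O_q(\sqrt K)$.

Now take $y_1=q$ and $y_k=q-1$ for $k\ge2$. This sequence has $\bar y=0$, $N\le1$, $W\le2$, and $|S|=\Omega_q(K)$ for large $K$. Hence $m=\Omega_q(\sqrt K)$. ∎

## F Proof of Theorem 5.1

For the converse statement, take $K\asymp\kappa$. Use the coin if $q=1$ and the bursty clock otherwise. Corollary 3.8 and Proposition 4.1 give $R=\mathcal O_q(\sqrt\kappa)$, and $\tau/K$ converges in law to (4).

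Now assume $R_{\rm game}=o(\kappa)$. "Eventually" refers to the given sequence.

**Step 1 (The scaling limit).** Lemma 3.7 gives $H/\kappa=1/(LT)+\mu T\to0$. Hence $K>LT/2\to\infty$. Also, for each fixed $\zeta$ with $\operatorname{Re}\zeta>0$, eventually $\zeta/T\in\mathcal A$. By Lemma D.1, eventually no map (7) with $n\le3$ has an eigenvalue of modulus greater than one.

Put

$$\hat A=\frac{\eta T}{\eta T+\alpha},\qquad\hat B=1-\hat A,\qquad\hat\varphi(\zeta)=\frac{\Phi(\zeta/T)}T=\frac{1-\mathbb E(1-\zeta/K)^\tau}\zeta .$$

Pass to a subsequence along which $\tau/K\to\xi$ in law and $(\hat A,\hat B)\to(A,B)$. Uniform integrability gives $\mathbb E\xi=1$. For $\operatorname{Re}\zeta>0$,

$$\hat\varphi(\zeta)\to\varphi(\zeta)=\frac{1-\mathbb Ee^{-\zeta\xi}}\zeta=\int_0^\infty e^{-\zeta t}\,\mathbb P(\xi>t)\,dt .$$

The function $\varphi$ is analytic in the open right half-plane and continuous on its closure, with $\varphi(0)=1$.

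**Step 2 ($\varphi$ has no zeros).** In the open half-plane this follows from $|\mathbb Ee^{-\zeta\xi}|<1$. Suppose that $\varphi(\mathrm i\omega)=0$ for a real $\omega\ne0$. Then $e^{-\mathrm i\omega\xi}=1$ almost surely, so

$$\varphi\big(\mathrm i(1-\epsilon)\omega\big)=-\frac\epsilon{1-\epsilon}\,\varphi(-\mathrm i\epsilon\omega).$$

For small $\epsilon>0$, this has negative real part. By continuity, $\operatorname{Re}\varphi(\zeta)<0$ at some $\zeta$ with $\operatorname{Re}\zeta>0$. The eigenvalue $1-\eta T\hat\varphi(\zeta)$ from (8) then eventually has real part greater than one, which contradicts Step 1.

We may therefore define, on the closed half-plane,

$$\Gamma(\zeta)=\frac{A-B\zeta}{\varphi(\zeta)} .$$

**Step 3 (Eigenvalues for three clients).** Take $a_j=\zeta_j/T$ for $j=1,2,3$. For $\sigma\in\mathbb C$ such that the denominators below are nonzero, set

$$u_j=\zeta_j+\sigma\,\frac{\hat A-\hat B\zeta_j}{\hat\varphi(\zeta_j)+\hat B\sigma},\qquad\hat J(\sigma)=\sum_{j=1}^3u_j .$$

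Suppose that $\hat J(\sigma)=0$. The state $x=1$, $h_j=u_j/T$ then has $\sum_jh_j=0$ and

$$d_j=\hat\varphi(\zeta_j)(u_j-\zeta_j)=\sigma(\hat A-\hat Bu_j),\qquad\bar d=\hat A\sigma .$$

Since $\eta T\hat B=\alpha\hat A$, this state is an eigenvector of (7) with eigenvalue $1+\alpha\hat A\sigma$. So for fixed $\zeta_j$ in the open half-plane, $\hat J$ eventually has no zero with $\operatorname{Re}\sigma>0$. Let $J$ denote the same expression with the hats removed.

**Step 4 (Cauchy's equation).** Let $\omega_1+\omega_2+\omega_3=0$ be real numbers, and put $\Sigma=\sum_j\Gamma(\mathrm i\omega_j)$. We claim that $\Sigma$ is real.

If it is not, there is $w$ with $\operatorname{Re}w>0$ and $\operatorname{Re}(-w/\Sigma)>0$, because these two half-planes have different boundary lines. Take $\zeta_j=\mathrm i\omega_j+\epsilon w/3$. As $\epsilon\downarrow0$,

$$J(\epsilon\sigma)/\epsilon\to w+\sigma\Sigma$$

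uniformly on compact sets.

Let $\mathcal D$ be a closed disc centered at $-w/\Sigma$ and contained in the open right half-plane. By Rouché's theorem, for a small fixed $\epsilon$, the function $J$ has a zero inside $\epsilon\mathcal D$ and none on its boundary. Its denominators do not vanish on $\epsilon\mathcal D$, so $\hat J\to J$ uniformly there. By Rouché's theorem again, $\hat J$ eventually has a zero in $\epsilon\mathcal D$. This contradicts Step 3 and proves the claim.

The function $\omega\mapsto\operatorname{Im}\Gamma(\mathrm i\omega)$ is continuous and odd, and the claim makes it additive. Hence it equals $c_1\omega$ for some real $c_1$.

**Step 5 (Reflection).** The function $E(\zeta)=\Gamma(\zeta)-c_1\zeta$ is real on the imaginary axis. By Schwarz reflection, it extends to an entire function.

The function $t\mapsto1-\mathbb Ee^{-t\xi}$ is concave and increasing, vanishes at $0$, and is positive at $1$. So for some $c_2>0$,

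$$|1-\mathbb Ee^{-\zeta\xi}|\ge c_2\min\{1,\operatorname{Re}\zeta\}\qquad(\operatorname{Re}\zeta>0).$$

It follows that $|E(\zeta)|\le C(1+|\zeta|)^3/|\operatorname{Re}\zeta|$ off the imaginary axis.

On the circle $|\zeta|=t$ we have $|1+\zeta^2/t^2|=2|\operatorname{Re}\zeta|/t$. The maximum principle, applied to $(1+\zeta^2/t^2)E(\zeta)$, gives $|E|=\mathcal O(t^2)$ on $|\zeta|\le t/2$. Thus $E$ is a polynomial, and so is $\Gamma$.

**Step 6 (Identifying the law).** If $B=0$, then $1/\varphi=\Gamma$. If $B>0$, then $\Gamma$ vanishes at $A/B\ge0$, so $A-B\zeta$ divides $\Gamma$. In both cases $1/\varphi$ is a polynomial.

As $\zeta\to+\infty$, we have $\zeta\varphi(\zeta)\to q:=\mathbb P(\xi>0)>0$. Together with $\varphi(0)=1$, this forces $1/\varphi(\zeta)=1+\zeta/q$. Hence $\varphi$ is the Laplace transform of $qe^{-qt}$. Uniqueness of Laplace transforms and right-continuity of $t\mapsto\mathbb P(\xi>t)$ give (4). ∎
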